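\documentclass[a4paper, reqno, 11pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{float}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Prop}[Thm]{Proposition}
\theoremstyle{definition}
\newtheorem{Rem}[Thm]{Remark}

\begin{document}

\begin{abstract}
We determine when two linear combinations of order statistics of half-normal samples have the same distribution, for arbitrary real coefficients and sample sizes.
The distribution of a nonzero combination determines the sample size and the coefficients, except for one reflection of the coefficients in samples of size two.
This reflection gives the identity of Arnold and Villasenor between the sum and the maximum.
The proof uses iterated integrals and Dehn invariants.
\end{abstract}

\title[Linear combinations of half-normal order statistics]{Identically distributed linear combinations of half-normal order statistics}
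\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section{Introduction}

Let $X_i$, $i \ge 1$, be independent standard half-normal random variables.
Arnold and Villasenor \cite{AV} proved that
\begin{equation}\label{eq:AV}
X_1 + X_2 = \sqrt{2} \max\{X_1, X_2\} \quad \textup{ in distribution}
\end{equation}
and conjectured an analogue for larger samples.
Okamura \cite{Ok} refuted the conjecture: for $n \ge 3$, no multiple of the maximum of $X_1, \dots, X_n$ is distributed as their sum.
His argument, which also covers other parent distributions, compares the two laws near zero and near infinity.

The sum and the maximum are both linear in the order statistics $X_{1:n} \le \dots \le X_{n:n}$ of $X_1, \dots, X_n$.
It is thus conceivable that \eqref{eq:AV} does extend to larger samples, with different coefficients.
For $a \in \mathbb{R}^n$, let
\[ L_a \coloneqq \sum_{i=1}^{n} a_i X_{i:n}. \]
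We ask for all pairs of such statistics whose distributions are of the same type.
For exponential samples there are many pairs for every $n \ge 2$: by R\'enyi's representation \cite{Re}, the law is unchanged if the $n$ averages $(a_k + \dots + a_n)/(n-k+1)$ are permuted.
In the half-normal case, the answer is as follows.
A scale factor can be absorbed into the coefficients.

\begin{Thm}\label{thm:main}
Let $n, m \ge 1$, let $a \in \mathbb{R}^n$ and $b \in \mathbb{R}^m$ be nonzero, and let $\tau \in \mathbb{R}$.
Then
\begin{equation}\label{eq:same}
L_a = L_b + \tau \quad \textup{ in distribution}
\end{equation}
if and only if $\tau = 0$, $n = m$, and either $a = b$ or
\begin{equation}\label{eq:reflection}
n = 2, \qquad (b_1, b_2) = \left( \frac{a_2 - a_1}{\sqrt{2}}, \frac{a_1 + a_2}{\sqrt{2}} \right).
\end{equation}
\end{Thm}

The choice $a = (1,1)$ in \eqref{eq:reflection} gives \eqref{eq:AV}.
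The choice $a = (1, \dots, 1)$, $b = (0, \dots, 0, C)$ with $n = m \ge 3$ gives the half-normal case of \cite[Theorem 1.1]{Ok}.
The coefficients may vanish or change sign, so single order statistics, spacings, ranges and trimmed sums are all included.

Exact distributions of linear combinations of order statistics have been expressed through skew-normal and skew-elliptical families, for normal and related parent distributions, in \cite{CL, JB}.
Formula \eqref{eq:mgf} below is of that kind, and Theorem \ref{thm:main} concerns the inverse problem.
A related inverse problem, the recovery of normal parameters from the law of a maximum, was studied in \cite{AG}.
We know of no earlier work on \eqref{eq:same} beyond \cite{AV, Ok}.

The proof of Theorem \ref{thm:main} is geometric.
The order statistics form a Gaussian vector conditioned to lie in a cone.
Expanding the moment generating functions in iterated integrals, we turn \eqref{eq:same} into linear relations among the solid angles of faces.
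We do not know the arithmetic of these numbers.
However, we show that the relations survive the operation behind Dehn's solution of Hilbert's third problem (\cite{De}; see \cite{Sa} for higher dimensions).
On the relevant faces this operation acts as the second derivative of a polynomial, and this leaves only a few cases to be examined.

\section{Proof}

The vector $(X_{1:n}, \dots, X_{n:n})$ is distributed as a standard Gaussian vector $Z$ conditioned to lie in
\[ C_n \coloneqq \{ z \in \mathbb{R}^n \colon 0 \le z_1 \le \dots \le z_n \}. \]
The map $a \mapsto b$ in \eqref{eq:reflection} is the reflection in the bisector of $C_2$, which proves the ``if'' part.
From now on we assume \eqref{eq:same}, with $n \ge m$.
Let $\varphi$ and $\Phi$ be the standard normal density and distribution function.

We fix some notation for the faces of $C_n$, including $C_n$ and $\{0\}$.
If $G$ is a facet of a face $F$, let $\nu(F,G)$ be its inner unit normal in the linear span of $F$, and let $d(F,G) \coloneqq \langle a, \nu(F,G) \rangle$.
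Let
\[ H_F(t) \coloneqq P\bigl( \langle Z + ta, \nu(F,G) \rangle \ge 0 \textup{ for every facet $G$ of $F$} \bigr). \]
Then $v(F) \coloneqq H_F(0)$ is the solid angle of $F$.
We use the same notation for the faces of $C_m$, with $b$ in place of $a$.

Let $\mathcal{M}$ be the real vector space whose basis consists of the faces of $C_n$ and those of $C_m$, regarded as disjoint sets even if $n = m$.
We extend $H$ and $v$ linearly to $\mathcal{M}$.
For $x > 0$, let $\epsilon_x(y) \coloneqq \mathbf{1}_{\{y = x\}} - \mathbf{1}_{\{y = -x\}}$, and define a linear operator on $\mathcal{M}$ by
\[ \partial_x F \coloneqq \sum_{G \textup{ facet of } F} \epsilon_x(d(F,G)) \, G. \]
It is nonzero for only finitely many $x$.
For a word $w = (x_1, \dots, x_k)$ of positive numbers, possibly empty, let $\partial_w \coloneqq \partial_{x_k} \cdots \partial_{x_1}$.
Let
\[ \xi \coloneqq 2^n n! \, C_n - 2^m m! \, C_m, \]
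and let $\mathcal{U} \subset \mathcal{M}$ be the linear span of all the $\partial_w \xi$.

First, we compare the moment generating functions.

\begin{Lem}\label{lem:mgf}
We have $\tau = 0$ and $|a| = |b|$, and $v$ vanishes on $\mathcal{U}$.
\end{Lem}

\begin{proof}
Completing the square, we obtain
\begin{equation}\label{eq:mgf}
E[\exp(t L_a)] = 2^n n! \exp(|a|^2 t^2/2) H_{C_n}(t).
\end{equation}
Given $\langle Z + ta, \nu(F,G) \rangle = 0$, the projection of $Z + ta$ onto the span of $F$ equals its projection onto the span of $G$, which is independent of $\langle Z, \nu(F,G) \rangle$.
Differentiating with respect to each threshold in the definition of $H_F$, we therefore obtain
\[ H_F'(t) = \sum_{G} d(F,G) \varphi(t \, d(F,G)) H_G(t) = \sum_{x > 0} x \varphi(xt) H_{\partial_x F}(t). \]
Define $J_{\emptyset} \coloneqq 1$ and
\begin{equation}\label{eq:J}
J_{(x_1, \dots, x_k)}(t) \coloneqq \int_0^t x_1 \varphi(x_1 s) J_{(x_2, \dots, x_k)}(s) \, ds.
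\end{equation}
By induction on the dimension, $H_F = \sum_w v(\partial_w F) J_w$, a finite sum.
By Lemma \ref{lem:indep} below, we may compare the coefficients of each $J_w$ in the identity $E[\exp(tL_a)] = e^{\tau t} E[\exp(tL_b)]$.
The empty word gives $\exp(|a|^2t^2/2) = \exp(\tau t + |b|^2t^2/2)$.
The other words then give $v(\partial_w \xi) = 0$.
\end{proof}

Second, we introduce the Dehn invariants.
On a face of $C_n$ or $C_m$, some initial coordinates vanish and the others form consecutive blocks of equal coordinates.
We call the list $(k_1, \dots, k_r)$ of the sizes of these blocks the \emph{shape} of the face.
The face is isometric to $\{0 \le y_1 \le \dots \le y_r\}$ with the squared norm $\sum_i k_i y_i^2$.
Put $y_0 \coloneqq 0$ and $k_0 \coloneqq \infty$.
The facets $\{y_{i-1} = y_i\}$ and $\{y_i = y_{i+1}\}$ meet at the acute angle $\theta$ with
\[ \frac{1}{\cos^2 \theta} = \left(1 + \frac{k_i}{k_{i-1}}\right) \left(1 + \frac{k_i}{k_{i+1}}\right), \]
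and all other pairs of facets are perpendicular.
For the shape $(1, \dots, 1)$, every dihedral angle is thus $\pi/2$, $\pi/3$ or $\pi/4$.
A single block of size $\mu \ge 2$ produces the further angles in Table \ref{tab:angles}, where
\[ \theta_{\mu} \coloneqq \frac{1}{2} \arccos\left( -\frac{1}{\mu+1} \right), \qquad \omega_{\mu} \coloneqq \arctan \sqrt{\mu}. \]

\begin{table}[H]
\centering
\begin{tabular}{|c|cccc|}
\hline
$(k_{i-1}, k_i, k_{i+1})$ & $(\mu,1,1)$, $(1,1,\mu)$ & $(1,\mu,1)$ & $(\infty,\mu,1)$ & $(\infty,1,\mu)$ \\
\hline
$\theta$ & $\theta_{\mu}$ & $\pi - 2\theta_{\mu}$ & $\omega_{\mu}$ & $\pi/2 - \omega_{\mu}$ \\
\hline
\end{tabular}
\caption{Dihedral angles.}\label{tab:angles}
\end{table}

Let $\ell \colon \mathbb{R} \to \mathbb{R}$ be any $\mathbb{Q}$-linear map with $\ell(\pi) = 0$.
Define
\[ D_{\ell} F \coloneqq \sum_{G} \ell(\theta(F,G)) \, G, \]
where $G$ runs over the faces of $F$ of codimension two and $\theta(F,G)$ is the dihedral angle of $F$ at $G$.

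\begin{Lem}\label{lem:dehn}
$D_{\ell} \, \mathcal{U} \subset \mathcal{U}$.
\end{Lem}

\begin{proof}
We describe the operators on the faces of $C_n$; for $C_m$, replace $a$ by $b$.
If $f \colon \mathbb{R}^k \to \mathbb{R}$ is odd in each variable, let $\partial[f] \coloneqq \sum_{w \in (0,\infty)^k} f(w) \partial_w$.
This operator preserves $\mathcal{U}$, and
\[ \partial[f] F_0 = \sum f\bigl( d(F_0,F_1), \dots, d(F_{k-1},F_k) \bigr) F_k, \]
where the sum is over the chains in which each $F_i$ is a facet of $F_{i-1}$.

For faces $G \subset F$, let $N(F,G)$ be the orthogonal complement of the span of $G$ in the span of $F$.
Define $D^0$ in the same way as $D_{\ell}$, keeping only the terms with $a \perp N(F,G)$.
Let $\lambda(y,z) \coloneqq \ell(\arg(z + \sqrt{-1}\, y))$, with $\lambda(0,0) \coloneqq 0$.
This function is well defined and odd in each variable.
We claim that
\begin{equation}\label{eq:commute}
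D_{\ell} - D^0 = \partial[\lambda], \qquad \partial_x D^0 - D^0 \partial_x = \partial[f_x],
\end{equation}
where $f_x(d_1,d_2,d_3) \coloneqq \lambda(x d_2, d_1 d_3) \mathbf{1}_{\{d_1^2 + d_2^2 + d_3^2 = x^2\}}$.
This suffices.
Indeed, $D^0 \xi = 0$, since the dihedral angles of $C_n$ and $C_m$ belong to $\pi\mathbb{Q}$.
The second identity then gives $D^0 \partial_w \xi \in \mathcal{U}$ by induction on the length of $w$, and the first gives the lemma.

Let $G$ have codimension two in $F$.
The projection of $F$ onto $N(F,G)$ is a sector of angle $\theta = \theta(F,G)$.
Let the projection of $a$ have polar coordinates $(r,s)$, the sides of the sector being at the angles $0$ and $\theta$.
The values of $d$ along the two chains from $F$ to $G$ are $(r \sin s, r \cos s)$ and $(r \sin(\theta - s), r \cos(\theta - s))$.
Hence the coefficient of $G$ in $\partial[\lambda] F$ is $\ell(s) + \ell(\theta - s) = \ell(\theta)$ if $r > 0$, and is zero if $r = 0$.
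This proves the first identity.

Now let $G$ have codimension three in $F$, and let $y$ be the projection of $a$ onto $N(F,G)$.
Unless $|y| = x$, the face $G$ appears in none of $\partial_x D^0 F$, $D^0 \partial_x F$ and $\partial[f_x] F$.
Assume that $|y| = x$.
The projection of $F$ onto $N(F,G)$ is a cone with inner unit normals $\nu_1, \nu_2, \nu_3$ and unit edge vectors $e_1, e_2, e_3$, where $\nu_i \perp e_k$ for $i \ne k$.
We orient $N(F,G)$ so that $\det(\nu_1,\nu_2,\nu_3) > 0$, and the plane $y^{\perp}$ by $\det(\cdot, \cdot, y)$.
For $z \in N(F,G)$, let $\Lambda(z)$ be the value of $\ell$ at the polar angle of the projection of $z$ onto $y^{\perp}$, measured from a fixed ray.
If this projection vanishes, let $\Lambda(z) \coloneqq 0$.
Summing over the permutations $(i,j,k)$ of $(1,2,3)$, with signs $\sigma$, we have
\begin{equation}\label{eq:telescope}
\sum_{(i,j,k)} \sigma \bigl( \Lambda(e_k) - \Lambda(\nu_i) \bigr) = 0,
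\end{equation}
because each $e_k$ and each $\nu_i$ occurs once with each sign.

These permutations correspond to the six chains from $F$ to $G$.
The values $(d_1,d_2,d_3)$ along a chain are the coordinates of $y$ in the orthonormal basis obtained from $(\nu_i,\nu_j,\nu_k)$ by the Gram--Schmidt process.
This basis begins with $\nu_i$, ends with $e_k$, and has orientation $\sigma$.
There are three mutually exclusive possibilities for a term of \eqref{eq:telescope}.

(a) Neither $\nu_i$ nor $e_k$ is parallel to $y$.
Their projections onto $y^{\perp}$ have inner product $-d_1d_3/x^2$ and determinant $-\sigma d_2/x$.
Hence the term equals $f_x(d_1,d_2,d_3)$.

(b) $y = \pm x \nu_i$.
Label $j,k$ so that $(i,j,k)$ is even.
The two terms with first index $i$ add up to $\Lambda(e_k) - \Lambda(e_j)$.
Since $\det(e_j,e_k,\nu_i) > 0$, this is $\pm \ell(\angle(e_j,e_k))$, which is the coefficient of $G$ in $D^0 \partial_x F$.

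(c) $y = \pm x e_k$.
Label $i,j$ so that $(i,j,k)$ is even.
The two terms with last index $k$ add up to $\Lambda(\nu_j) - \Lambda(\nu_i) = \pm \ell(\pi - \theta) = \mp \ell(\theta)$, where $\theta$ is the dihedral angle along $e_k$.
This is minus the coefficient of $G$ in $\partial_x D^0 F$.

The function $f_x$ vanishes on the chains in (b) and (c).
If (b) or (c) does not occur, the corresponding coefficient is zero.
Thus \eqref{eq:telescope} is the second identity in \eqref{eq:commute}.
\end{proof}

Third, we apply the operators $D_{\ell}$ to $\partial_x \xi$.
The values of $d(C_n, \cdot)$ are
\[ \delta_1 \coloneqq a_1, \qquad \delta_i \coloneqq (a_i - a_{i-1})/\sqrt{2}, \quad 2 \le i \le n. \]
Let $\epsilon_i \coloneqq \epsilon_x(\delta_i) \in \{-1,0,1\}$, suppressing $x$ from the notation, and let
\begin{equation}\label{eq:pa}
p_a(u) \coloneqq n(n-1) \sum_{i=2}^{n} \epsilon_i \binom{n-2}{i-2} u^{i-2} (1-u)^{n-i}.
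\end{equation}
Define $\delta_i'$, $\epsilon_i'$ and $p_b$ in the same way from $b$, and let $R \coloneqq p_a - p_b$.

\begin{Lem}\label{lem:poly}
For every $x > 0$, there is $c \in \mathbb{R}$ such that
\begin{equation}\label{eq:key}
R(u) = R(0) + c(2u + u^2), \qquad n \epsilon_1 - m \epsilon_1' + R(0) + c = 0.
\end{equation}
\end{Lem}

\begin{proof}
For $\mu \ge 2$, let $\mathcal{M}_{\mu}$ be spanned by the faces of shapes $(1^r)$ and $(1^j,\mu,1^k)$, $r,j,k \ge 0$, where exponents denote repetition.
We assign linearly to each $\eta \in \mathcal{M}_{\mu}$ a pair $(\kappa,p) \in \mathbb{R} \times \mathbb{R}[u]$.
A face of shape $(1^r)$ receives $(2^{-r}/r!, 0)$, and a face of shape $(1^j,\mu,1^k)$ receives $(0,\beta_{j,k})$, where
\[ \beta_{j,k}(u) \coloneqq \frac{u^j (1-u)^k}{2^{j+k+1} j! \, k!}. \]
Let $U_{\mu} \coloneqq 2\Phi(X_1/\sqrt{\mu}) - 1$.
Conditioning on the coordinate of the block of size $\mu$, we obtain
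\begin{equation}\label{eq:volume}
v(\eta) = \kappa + E[p(U_{\mu})].
\end{equation}
With the convention that terms with a negative index vanish,
\begin{align*}
4\beta_{j,k}'' &= \beta_{j-2,k} - 2\beta_{j-1,k-1} + \beta_{j,k-2}, \\
-4\beta_{j,k}'(0) &= \frac{\mathbf{1}_{\{j=0,\, k \ge 1\}}}{2^{k-1}(k-1)!} - \frac{\mathbf{1}_{\{j=1\}}}{2^k k!}.
\end{align*}
Comparing these formulas with Table \ref{tab:angles}, we find that $D_{\ell}$ maps $\mathcal{M}_{\mu}$ into $\mathcal{M}_{\mu+2}$ and acts on the pairs by
\begin{equation}\label{eq:second-derivative}
(\kappa, p) \mapsto \bigl( -4\ell(\omega_{\mu}) p'(0), \ 4\ell(\theta_{\mu}) p'' \bigr).
\end{equation}

The element $\partial_x \xi/2 \in \mathcal{M}_2$ has the pair $(n\epsilon_1 - m\epsilon_1', R)$.
By Lemma \ref{lem:angles} below, there are maps $\ell_i$ as above with $\ell_i(\theta_{2i}) = 1$.
By Lemmas \ref{lem:mgf} and \ref{lem:dehn}, $v(D_{\ell} D_{\ell_{k-1}} \cdots D_{\ell_1} \partial_x \xi) = 0$.
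In view of \eqref{eq:volume} and \eqref{eq:second-derivative}, this means that
\[ \ell(\theta_{2k}) E\bigl[ R^{(2k)}(U_{2k+2}) \bigr] = \ell(\omega_{2k}) R^{(2k-1)}(0) \]
for every $k \ge 1$ and every $\ell$.
For $k \ge 2$, Lemma \ref{lem:angles} allows us to prescribe $\ell(\theta_{2k})$ and $\ell(\omega_{2k})$ freely.
Hence $E[R^{(2k)}(U_{2k+2})] = R^{(2k-1)}(0) = 0$, so the degree of $R$ is neither $2k$ nor $2k-1$.
Thus $\deg R \le 2$.
Since $\theta_2 = \omega_2$, the case $k = 1$ gives $R'' = R'(0)$, which is the first assertion.

The second assertion follows from $v(\partial_x \xi) = 0$ and $E[2U_2 + U_2^2] = 1$.
To check the last identity, let $Z_0, Z_1, Z_2$ be independent standard normal variables.
Then
\begin{align*}
2E[U_2] &= 2P\bigl( \sqrt{2}|Z_1| \le |Z_0| \bigr) = \frac{4}{\pi} \arctan \frac{1}{\sqrt{2}} = \frac{2}{\pi} \arccos \frac{1}{3}, \\
E[U_2^2] &= E\bigl[ \operatorname{sgn}(Z_0 - \sqrt{2} Z_1) \operatorname{sgn}(Z_0 - \sqrt{2} Z_2) \bigr] = \frac{2}{\pi} \arcsin \frac{1}{3}. \qedhere
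\end{align*}
\end{proof}

It remains to solve \eqref{eq:key}.
Let $(n)_k \coloneqq n(n-1)\cdots(n-k+1)$ and $\Delta \epsilon_i \coloneqq \epsilon_{i+1} - \epsilon_i$.
By \eqref{eq:pa}, for $0 \le k \le n-2$,
\begin{equation}\label{eq:derivatives}
p_a^{(k)}(0) = (n)_{k+2} \Delta^k \epsilon_2, \qquad p_a^{(k)}(1) = (n)_{k+2} \Delta^k \epsilon_{n-k}.
\end{equation}

We begin with the case $n > m$.
By Proposition \ref{prop:integers} below, $c = 0$ for every $x$.
Hence $R$ is constant and
\begin{equation}\label{eq:constant}
n\bigl( \epsilon_1 + (n-1)\epsilon_2 \bigr) = m\bigl( \epsilon_1' + (m-1)\epsilon_2' \bigr),
\end{equation}
where the right side is $\epsilon_1'$ if $m = 1$.
If $m = 1$, then $n$ divides $\epsilon_1'$ for every $x$, which gives $b = 0$.
Thus $m \ge 2$.
If $\epsilon_2 \ne 0$, the left side of \eqref{eq:constant} has absolute value $n(n-2)$, $n(n-1)$ or $n^2$, and the right side has absolute value at most $m^2$.
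Then $m = n-1$ and the common absolute value is $m^2 - 1$, which is not divisible by $m$.
Hence $\epsilon_2 = 0$.

Suppose that $\epsilon_i \ne 0$ for some $i \ge 3$, and take the least such $i$.
Comparing the derivatives of $p_a$ and $p_b$ of orders $1, \dots, i-2$ at zero, we obtain $i \le m$ and $(n)_i \epsilon_i = (m)_i (\epsilon_i' - \epsilon_2')$.
Hence $(n)_i = 2(m)_i$ and $\epsilon_2' \ne 0$.
As $m \ge 3$, \eqref{eq:constant} shows that $n \epsilon_1$ is a nonzero multiple of $m$.
Then $n \ge 2m$, which contradicts $(n)_i = 2(m)_i$.

Since $x$ is arbitrary, $\delta_2 = \dots = \delta_n = 0$, that is, $L_a = a_1(X_1 + \dots + X_n)$.
Thus $P(|L_a| \le s) = O(s^n)$ as $s \to +0$.
On the other hand, $|L_b| \le X_{m:m} \sum_i |b_i|$, so $P(|L_b| \le s)$ is at least of order $s^m$.
Therefore the case $n > m$ does not occur.

We turn to the case $n = m$.
Let $\zeta_i \coloneqq \epsilon_i - \epsilon_i'$, so that $|\zeta_i| \le 2$.
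If $c = 0$, then by \eqref{eq:key}, $\zeta$ is an integer multiple of $(1-n, 1, \dots, 1)$, and so $\zeta = 0$ unless $n \in \{2,3\}$.
If $c \ne 0$, then $n \ge 4$ and
\[ (n)_3 \Delta \zeta_2 = 2c = (n)_4 \Delta^2 \zeta_2. \]
Hence $\zeta_4 - \zeta_2 = (2n-5) \Delta^2 \zeta_2 \ne 0$, which forces $n = 4$ and $\Delta \zeta_2 = \Delta^2 \zeta_2 = \pm 1$.
The second equation in \eqref{eq:key} becomes $\zeta_1 + 3\zeta_3 = 0$, and so $\zeta = \pm(0,-1,0,2)$.

If $\zeta = 0$ for every $x$, then $a = b$.
This proves the theorem for $n = 1$ and for $n \ge 5$.
In the three remaining cases we assume that $a \ne b$.

Let $n = 2$.
We multiply $\zeta_1 + \zeta_2 = 0$ by $x$ and by $x^3$, and sum over $x$.
This gives $\delta_1 + \delta_2 = \delta_1' + \delta_2'$ and the same identity for the cubes.
If $\delta_1 + \delta_2 \ne 0$, it follows that $\delta_1 \delta_2 = \delta_1' \delta_2'$, and hence $\delta' = (\delta_2, \delta_1)$.
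If $\delta_1 + \delta_2 = 0$, then $b$ is a multiple of $a$, and $|a| = |b|$ gives $\delta' = -\delta = (\delta_2, \delta_1)$.
In both cases \eqref{eq:reflection} holds.

Let $n = 3$.
Then $\delta_1' = -\delta_1 \ne 0$, and $\zeta \ne 0$ only for $x = |\delta_1|$.
Dividing $a$ and $b$ by $\delta_1$, we may assume that $\delta_1 = 1$.
Then $\zeta = (2,-1,-1)$ for $x = 1$, so $(\delta_i, \delta_i')$ is $(0,1)$ or $(-1,0)$ for each of $i = 2,3$.
Hence
\[ b - a = (-2, \sqrt{2} - 2, 2\sqrt{2} - 2), \qquad b + a = \sqrt{2}\,(0, s, s + s') \]
with $s, s' \in \{-1,1\}$.
The inner product of these vectors is $\sqrt{2} s(\sqrt{2} - 2)$ or $\sqrt{2} s(5\sqrt{2} - 6)$.
This contradicts $|a| = |b|$.

Let $n = 4$.
In the same way, $\delta_1' = \delta_1$, $\delta_3' = \delta_3$, $\delta_4' = -\delta_4 \ne 0$, and $(\delta_2, \delta_2')$ is $(0, \delta_4)$ or $(\delta_4', 0)$.
Interchanging $a$ and $b$ if necessary, we have
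\[ a = (a_1, a_1, a_3, a_3 + h), \qquad b = (a_1, a_1 + h, a_3 + h, a_3) \]
with $h \ne 0$.
By $|a| = |b|$, $h = -2a_1$.
After division by $a_1$, we have $a = (1,1,g+1,g-1)$ and $b = (1,-1,g-1,g+1)$ for some $g \in \mathbb{R}$.
With respect to the spacings $Y_k \coloneqq X_{k:4} - X_{k-1:4}$, where $X_{0:4} \coloneqq 0$, the coefficients of $L_a$ and $L_b$ are
\begin{equation}\label{eq:spacings}
(2g+2, \ 2g+1, \ 2g, \ g-1) \quad \textup{and} \quad (2g, \ 2g-1, \ 2g, \ g+1).
\end{equation}
The density of $(Y_k)_k$ on $[0,\infty)^4$ is $\psi(y) = K \exp(-\sum_k (y_1 + \dots + y_k)^2/2)$ for a constant $K > 0$.
Let $\alpha \in \mathbb{R}^4$ and $I \coloneqq \{k \colon \alpha_k \ne 0\}$.
Integrating by parts once in each $y_k$, $k \in I$, and using the Riemann--Lebesgue lemma, we obtain
\[ \lim_{t \to \infty} t^{|I|} \Bigl| E\Bigl[ \exp\Bigl( \sqrt{-1}\, t \sum_k \alpha_k Y_k \Bigr) \Bigr] \Bigr| = \frac{1}{\prod_{k \in I} |\alpha_k|} \int \psi(y) \big|_{y_k = 0, \, k \in I} \prod_{k \notin I} dy_k. \]
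This limit is positive, so the two vectors in \eqref{eq:spacings} have equally many zero entries.
If they have none, the same computation without absolute values shows that the products of their entries agree.
This reduces to $(2g+1)(g-1) = g(2g-1)$, which is impossible.
Otherwise $g = -1$, and the two limits are
\[ \frac{K}{4} \int_0^{\infty} e^{-2s^2} ds = \frac{K}{8} \sqrt{\frac{\pi}{2}} \quad \textup{and} \quad \frac{K}{12} \int_0^{\infty} e^{-s^2/2} ds = \frac{K}{12} \sqrt{\frac{\pi}{2}}. \]
They are different, and Theorem \ref{thm:main} follows.

We now supply the three auxiliary results used above.
The first is an instance of the criterion of Deneufch\^atel, Duchamp, Hoang Ngoc Minh and Solomon \cite[Theorem 1]{DDMS}, and the second half of its proof is their argument.

\begin{Lem}\label{lem:indep}
Let $\mathcal{K}$ be the field of meromorphic functions generated over $\mathbb{R}$ by $t$ and $\exp(\alpha t^2 + \beta t)$, $\alpha, \beta \in \mathbb{R}$.
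Then the functions $J_w$ in \eqref{eq:J} are linearly independent over $\mathcal{K}$.
\end{Lem}

\begin{proof}
As $t \to +\infty$, every nonzero element of $\mathcal{K}$ has the form
\[ r(t) \exp(\alpha t^2 + \beta t) (1 + O(e^{-\gamma t})) \]
with a rational function $r$ and $\gamma > 0$.
Suppose that a nontrivial finite real combination of the functions $1 - \Phi(xt)$, $x > 0$, belongs to $\mathcal{K}$.
The term with the smallest $x$ dominates, with an exponentially small relative error.
Hence $(1 - \Phi(t))/\varphi(t)$ has the same asymptotic series as a rational function.
This is impossible, since its series $\sum_k (-1)^k (2k-1)!! \, t^{-2k-1}$ diverges for every $t$.
Thus no nontrivial real combination of the functions $x\varphi(xt)$ has a primitive in $\mathcal{K}$.

Now suppose that $\sum_w f_w J_w = 0$ is a nontrivial relation over $\mathcal{K}$.
Choose it so that the maximal length $k \ge 1$ of its words is least, and then so that the number of its words of length $k$ is least.
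We may assume that $f_{(x_0,w_0)} = 1$ for one word $(x_0,w_0)$ of length $k$.
Differentiation gives
\[ \sum_w \Bigl( f_w' + \sum_{x > 0} x \varphi(xt) f_{(x,w)} \Bigr) J_w = 0. \]
This relation has fewer words of length $k$, so it is trivial.
Hence the coefficients $f_w$ of the words of length $k$ are constants, and $f_{w_0}' = -\sum_x f_{(x,w_0)} x \varphi(xt)$.
This contradicts the first paragraph.
\end{proof}

Rational relations among angles of the following kind are studied in general in \cite{CRS}.
We give a direct proof of what we need.

\begin{Lem}\label{lem:angles}
The number $\theta_2/\pi$ is irrational.
For even $\mu \ge 4$, the numbers $\theta_{\mu}$, $\omega_{\mu}$ and $\pi$ are linearly independent over $\mathbb{Q}$.
\end{Lem}

\begin{proof}
Let $\mu \ge 2$ be even and $q \coloneqq \mu + 1$.
Then $\cos 2\theta_{\mu} = -1/q$ and $\cos 2\omega_{\mu} = (2-q)/q$ in lowest terms.
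The Chebyshev polynomial of degree $r \ge 1$ has integer coefficients and leading coefficient $2^{r-1}$.
As $q$ is odd, both $\cos 2r\theta_{\mu}$ and $\cos 2r\omega_{\mu}$ have denominator exactly $q^{|r|}$ for $r \in \mathbb{Z}$.
This proves the first assertion.

Let $q \ge 5$, and suppose that $r\theta_{\mu} + s\omega_{\mu} \in \pi\mathbb{Z}$ for integers $r,s$, not both zero.
Then $\cos 2r\theta_{\mu} = \cos 2s\omega_{\mu}$, so $|r| = |s|$.
Hence one of the numbers $2\cos(2\theta_{\mu} \pm 2\omega_{\mu})$ is an algebraic integer.
These two numbers are the roots of
\[ q^2 z^2 - 4(q-2) z + 4(5 - 4q). \]
If they are irrational, they are conjugate, and their sum $4(q-2)/q^2 \in (0,1)$ would be an integer.
If they are rational, one of them is $0$, $\pm 1$ or $\pm 2$.
But the polynomial is nonzero at $0$, odd at $\pm 1$, and equal to $4(q-3)^2$ at $2$ and to $4(q-1)^2$ at $-2$.
\end{proof}

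\begin{Prop}\label{prop:integers}
If $n > m$ and \eqref{eq:key} holds, then $c = 0$.
\end{Prop}

\begin{proof}
Assume first that $m \le 4$.
Then $p_a$ and $p_b$ have degree at most two, and $\rho(p) \coloneqq |p''(0) - p'(0)|$ takes the same value on both.
Suppose that $p_a$ is not constant.
If $n = 3$, then $6 \le \rho(p_a) \le 12$ by \eqref{eq:derivatives}.
If $n = 4$, then $\rho(p_a) = 24|2\epsilon_2 - 3\epsilon_3 + \epsilon_4|$ lies in $[24,144]$.
If $n \ge 5$, then $\Delta^3 \epsilon_2 = 0$, so $\epsilon_5 - \epsilon_2 = 3(\Delta \epsilon_2 + \Delta^2 \epsilon_2)$.
This forces $\Delta \epsilon_2 = -\Delta^2 \epsilon_2 \ne 0$, and $\rho(p_a) \ge (n)_4 + (n)_3 \ge 180$.
The same bounds hold for a nonconstant $p_b$, with $m$ in place of $n$.
The three ranges are disjoint and do not contain zero.
Hence both polynomials are constant, and $c = 0$.

Assume next that $m \ge 5$ and $c \ne 0$.
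Changing all signs if necessary, we may assume that $c > 0$.
By \eqref{eq:key},
\begin{equation}\label{eq:c-bound}
2c = n\epsilon_1 - m\epsilon_1' + R(1) \le n^2 + m^2.
\end{equation}
Let $A \coloneqq \Delta\epsilon_2$, $B \coloneqq \Delta\epsilon_{n-1}$, $A' \coloneqq \Delta\epsilon_2'$ and $B' \coloneqq \Delta\epsilon_{m-1}'$.
These are integers in $[-2,2]$.
Since $R'(0) = 2c$ and $R'(1) = 4c$,
\begin{equation}\label{eq:AB}
2c = (n)_3 A - (m)_3 A', \qquad (n)_3 (B - 2A) = (m)_3 (B' - 2A').
\end{equation}
Thus $2c$ is divisible by $h \coloneqq \gcd((n)_3, (m)_3)$.
It is also divisible by $24$, since $2c = R''(0)$.
For $(n,m) = (6,5)$ this gives $2c \ge 120$, contrary to \eqref{eq:c-bound}.
Hence $n \ge 7$.

Suppose that $B' \ne 2A'$.
Then $(n)_3/h$ divides $B' - 2A'$, so it is at most $6$.
By \eqref{eq:c-bound}, $\binom{n}{3} \le h \le n^2 + (n-1)^2$, and so $n \le 14$.
The numbers $\binom{k}{3}$ for $5 \le k \le 14$ are
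\[ 10, \ 20, \ 35, \ 56, \ 84, \ 120, \ 165, \ 220, \ 286, \ 364. \]
From this list, the pairs with $n \ge 7$ and $(n)_3/h \le 6$ are $(n,m) = (9,8)$, $(10,6)$ and $(12,11)$, with $h = 168$, $120$ and $330$.
The first and the third violate \eqref{eq:c-bound}.
For the second, $2c = 120$, so $A = 0$ and $A' = -1$.
Then $0 < |B' - 2A'| \le 4$, whereas $(n)_3/h = 6$.

Therefore $B' = 2A'$ and $B = 2A$, and in particular $|A|, |A'| \le 1$.
If $A \ne 0$, then
\[ 2c \ge (n)_3 - (n-1)_3 = 3(n-1)(n-2) > n^2 + (n-1)^2, \]
contrary to \eqref{eq:c-bound}.
Hence $A = 0$, $A' = -1$, $B' = -2$ and $2c = (m)_3$.
It follows that $\epsilon_{m-1}' = 1$ and $\epsilon_m' = -1$, so $-4 \le \Delta^2 \epsilon_{m-2}' \le -2$.
Thus
\[ p_a''(1) = (m)_4 \Delta^2 \epsilon_{m-2}' + (m)_3 \]
lies strictly between $-4(m)_4$ and $0$.
Since it is a multiple of $(n)_4$, we obtain $(n/m)^4 \le (n)_4/(m)_4 < 4$.
Now \eqref{eq:c-bound} gives $(m)_3 < 3m^2$, so $m = 5$.
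Then $2c = 60$, which is not divisible by $24$.
\end{proof}

\begin{Rem}
If linearity in the order statistics is given up, \eqref{eq:AV} has a counterpart for $n = 4$:
\[ X_{3:4} + X_{4:4} = \max\left\{ \sqrt{2} X_{4:4}, \ \frac{X_1 + X_2 + X_3 + X_4}{\sqrt{2}} \right\} \quad \textup{ in distribution}. \]
It expresses the classical self-duality of the $24$-cell.
Indeed, let $X_i = |Z_i|$ and $W \coloneqq (Z_1 + Z_2, Z_1 - Z_2, Z_3 + Z_4, Z_3 - Z_4)/\sqrt{2}$, which is again a standard Gaussian vector.
The left side is the maximum of the $24$ variables $\pm Z_i \pm Z_j$, $i < j$.
These are the eight variables $\pm\sqrt{2} W_k$ and the sixteen variables $(\pm W_1 \pm W_2 \pm W_3 \pm W_4)/\sqrt{2}$.
\end{Rem}

\end{document}
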